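\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Additive Schwarz bounds for serendipity elements\\ by a shift of Legendre polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the two-level additive Schwarz method for serendipity elements, with vertex patches and a lowest-order coarse space, has a condition number bounded independently of the mesh size and the polynomial degree. The setting is the Poisson problem on conforming, shape-regular quadrilateral or hexahedral meshes. The proof replaces multiplication by $x$ with a shift of the Legendre index. This gives a partition of unity that preserves the serendipity space, and whose stability follows from orthogonality. A separate argument shows that, for the Dirichlet problem, the patches at interior vertices suffice, provided every edge, face and cell not contained in the boundary has an interior vertex. Without that condition the subspaces fail to span at high degree. We also recover the one-level bound and, assuming the usual duality estimate, the V-cycle bound.
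\end{abstract}

\section{Introduction}

Finite element methods on quadrilaterals and hexahedra most often use the tensor-product spaces $\cQ_k$. The serendipity spaces $\cS_k$, described in every dimension by Arnold and Awanou \cite{AA}, are much smaller. They still contain all polynomials of total degree $k$ and still fit together continuously.

For either family, one wants solvers that do not slow down as $k$ grows. Pavarino \cite{Pav} showed that additive Schwarz with vertex patches and a $\cQ_1$ coarse space has this property for $\cQ_k$. Sch\"oberl, Melenk, Pechstein and Zaglmayr \cite{SMPZ} treated simplices. The corresponding theorem for $\cS_k$ is the main result of Marchena-Menendez and Kirby \cite{MK}, who also test the method numerically.

The difficulty in all these results is to cut a finite element function into local pieces without leaving the space. Pavarino multiplies by a hat function, interpolates at the Gauss--Lobatto points, and proves that this interpolation is uniformly stable. The argument in \cite{MK} takes his estimate as given and follows the interpolation with a cellwise Ritz projection onto $\cS_k$. That route leaves two points to be settled. A multilinear function times a member of $\cS_k$ need not lie in $\cS_{k+1}$. Also, a cellwise Ritz projection need not preserve traces, on which the continuity and support of the pieces depend. We use neither of these steps.

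Another approach builds local pieces with operators that do not depend on $k$, as in the bubble transform of Falk and Winther \cite{FW} on simplices. The work closest to ours is that of Li and Zheng \cite{LZ} on cubes. They split the identity on an interval into two endpoint-corrected Hardy averages and a remainder. The $3^n$ tensor products give one component for each vertex, edge, face and cell. Each component is estimated on its own patch after subtracting a local polynomial, and the components are then collected at the vertices. Their results are stated for tensor-product spaces with patches at all vertices, and allow variable degrees, jumping coefficients and higher Sobolev orders. Their one-dimensional operators have the degree property needed for $\cS_k$, so their method could also be adapted to it.

We share with \cite{LZ} the plan of tensorizing a one-dimensional splitting, but use a simpler splitting. In terms of the Legendre polynomials, it is
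\[
L_j=\tfrac12(L_j+L_{j-1})+\tfrac12(L_j-L_{j-1}),\qquad j\ge1 .
\]
It has two parts instead of three, and its stability is read off from two orthogonal expansions. Its tensor products give one operator per vertex, which can be used exactly as a hat function is used in the classical low-order proof. No interpolation estimate, averaging operator, or edge and face components enter the proof of the two-level bound with all vertex patches.

Section~\ref{sec:setting} fixes the model problem, the meshes and the spaces. Section~\ref{sec:patch} constructs the partition of unity, and Section~\ref{sec:two} proves the two-level bound. The preconditioner in \cite{MK} uses only interior vertices, with local spaces in $H^1_0(\Omega)$. Section~\ref{sec:bdry} obtains that version by a separate argument, under a mesh condition that is necessary for the subspaces to span at all degrees. Section~\ref{sec:mg} treats multigrid under a duality assumption, and Section~\ref{sec:conc} concludes.

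\section{Serendipity elements}\label{sec:setting}

Let $\Omega\subset\mathbb{R}^n$, $n=2,3$, be a bounded Lipschitz domain. We consider the Poisson problem with Dirichlet conditions on $\Gamma_D\subset\partial\Omega$ and Neumann conditions elsewhere. Its bilinear form is
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, adding the domain as a subscript when needed. The splittings below can be applied componentwise. The Schwarz bounds therefore carry over to any symmetric form equivalent to $\|\nabla u\|^2$, such as that of linear elasticity, with constants depending on the equivalence.

The mesh consists of closed cells $K=F_K(\hat K)$ of diameter $h_K$, where $\hat K=[-1,1]^n$ and $F_K$ is an invertible multilinear map. From now on, a \emph{face} may have any dimension from $0$ to $n$, and a \emph{facet} is a face of dimension $n-1$. The mesh is conforming: two cells that intersect do so in a common face, which they parametrize in the same way up to permutations and sign changes of the coordinates. It is also shape regular:
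\[
\|DF_K\|_{L^\infty}\le\gamma h_K,\qquad \|(DF_K)^{-1}\|_{L^\infty}\le\gamma h_K^{-1}.
\]
The set $\Gamma_D$ is a nonempty union of closed boundary facets. We write $s\preceq t$ if $s\le ct$ with $c$ depending only on $n$ and $\gamma$, and $s\simeq t$ if $s\preceq t\preceq s$. Inequalities between symmetric operators refer to their quadratic forms.

The superlinear degree of a monomial $x^\alpha$ is the sum of those $\alpha_i$ that are at least $2$. For $k\ge1$, the space $\cS_k$ is spanned by the monomials of superlinear degree at most $k$ \cite{AA}. Hence
\begin{equation}\label{eq:lower}
x^\alpha\in\cS_k\ \text{ and }\ \beta_i\le\max(\alpha_i,1)\text{ for all }i
\quad\Longrightarrow\quad x^\beta\in\cS_k .
\end{equation}
In particular, $\cS_k$ is invariant under affine changes of each variable. It is also invariant under permutations of the variables.

For a union $\omega$ of cells, let $W_k(\omega)$ be the space of continuous functions $v$ on $\omega$ with $v\circ F_K\in\cS_k$ for every $K\subset\omega$. The finite element space is
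\[
V_{h,k}=\{v\in W_k(\overline\Omega): v=0\text{ on }\Gamma_D\},
\]
and $A:V_{h,k}\to V_{h,k}$ is defined by $(Au,v)=a(u,v)$.

For a vertex $z$, let $\Omega^z$ be the union of the cells containing $z$, let $h_z$ be its diameter, and let $\varphi_z\in W_1(\overline\Omega)$ be the hat function at $z$. Each cell lies in exactly $2^n$ of these patches. The cells of a patch are connected through facets, because $\Omega$ is Lipschitz. By shape regularity, their number is bounded and their diameters are comparable to $h_z$. A change of variables gives
\begin{equation}\label{eq:norm}
\tn{v}_z^2:=\|\nabla v\|_{\Omega^z}^2+h_z^{-2}\|v\|_{\Omega^z}^2
\simeq h_z^{n-2}\sum_{K\subset\Omega^z}\|v\circ F_K\|_{H^1(\hat K)}^2 .
\end{equation}

\section{Analyzing the iterative methods}

Let $V_i$ be subspaces whose sum is $V_{h,k}$, with inclusions $R_i$, and put $A_i=R_i^TAR_i$. The associated additive Schwarz preconditioner is given by $C^{-1}=\sum_iR_iA_i^{-1}R_i^T$. We recall its standard description (see \cite{Xu}).

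\begin{lemma}\label{lem:as}
For all $u\in V_{h,k}$,
\[
(Cu,u)=\min\Big\{\sum_i\|\nabla u_i\|^2:\ u=\sum_iu_i,\ u_i\in V_i\Big\}.
\]
If on each cell at most $N$ of the spaces $V_i$ are nonzero, then $A\le NC$.
\end{lemma}

\begin{proof}
Put $w_i=A_i^{-1}R_i^TCu$, so that $\sum_iw_i=u$. Every splitting satisfies $(Cu,u)=\sum_ia(w_i,u_i)$. Taking $u_i=w_i$ gives $(Cu,u)=\sum_i\|\nabla w_i\|^2$, and Cauchy--Schwarz shows that no splitting gives less. The last claim follows from $|\nabla u|^2\le N\sum_i|\nabla w_i|^2$.
\end{proof}

\subsection{Patch smoothers}\label{sec:patch}

The patch spaces and the one-level preconditioner are
\begin{equation}\label{eq:one}
V_z=\{v\in V_{h,k}:\operatorname{supp}v\subset\Omega^z\},\qquad
B^{-1}=\sum_zR_zA_z^{-1}R_z^T .
\end{equation}
Until Section~\ref{sec:bdry}, sums over $z$ include all vertices.

We begin on $[-1,1]$. The Legendre polynomial $L_j$ has degree $j$ and the parity of $j$, and $L_j(1)=1$. The $L_j$ are orthogonal, and with the convention $L_{-1}=L_{-2}=0$,
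\begin{equation}\label{eq:leg}
\|L_j\|^2=\frac{2}{2j+1},\qquad (L_j-L_{j-2})'=(2j-1)L_{j-1}\qquad(j\ge0).
\end{equation}
Define linear operators on polynomials by
\[
XL_0=L_1,\qquad XL_j=L_{j-1}\quad(j\ge1),\qquad M_\pm=\tfrac12(I\pm X).
\]
The operator $X$ stands in for multiplication by $x$, and $M_\pm$ for multiplication by the hat functions $(1\pm x)/2$.

\begin{lemma}\label{lem:1d}
For every polynomial $p$:
\begin{enumerate}
\item[(a)] $M_+p+M_-p=p$, \ $M_\pm1=(1\pm x)/2$, \ and $\deg M_\pm p\le\max(\deg p,1)$;
\item[(b)] $(M_\pm p)(\pm1)=p(\pm1)$ and $(M_\pm p)(\mp1)=0$;
\item[(c)] the change of variable $x\mapsto-x$ exchanges $M_+$ and $M_-$;
\item[(d)] $\|M_\pm p\|\le2\|p\|$ and $\|(M_\pm p)'\|\le\|p'\|+\|p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. The operator $X$ reverses the parity of each $L_j$ and keeps its value at $1$. Thus $X$ anticommutes with the reflection and $(Xp)(\pm1)=\pm p(\pm1)$, which gives (c) and (b).

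For (d), write $Xp=Sp+\bar p\,x$, where $\bar p$ is the mean of $p$ and $SL_j=L_{j-1}$ for all $j\ge0$. Since $\|L_{j-1}\|^2\le3\|L_j\|^2$, orthogonality gives $\|Sp\|\le\sqrt3\,\|p\|$.

The operator $S$ also shifts the basis $\phi_j=L_j-L_{j-2}$: we have $S\phi_0=0$ and $S\phi_j=\phi_{j-1}$ for $j\ge1$. By \eqref{eq:leg}, the derivatives $\phi_j'$ are orthogonal, and their squared norms $0,2,6,10,\dots$ increase with $j$. Hence $\|(Sp)'\|\le\|p'\|$.

Finally, $\|\bar p\,x\|\le\|\bar p\|\le\|p\|$. So $\|Xp\|\le3\|p\|$ and $\|(Xp)'\|\le\|p'\|+\|p\|$, and (d) follows.
\end{proof}

The polynomials $L_j\pm L_{j-1}$ are the classical Radau polynomials. The construction is also related to Pavarino's. Gauss--Lobatto interpolation of degree $j\ge1$ sends $xL_j$ to $L_{j-1}$, so $X$ multiplies and interpolates each mode \emph{at its own degree}. This is why it suits $\cS_k$.

Now let $z$ be a vertex and $u\in W_k(\Omega^z)$. On a cell $K\subset\Omega^z$, put $\sigma=F_K^{-1}(z)\in\{\pm1\}^n$ and define
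\begin{equation}\label{eq:T}
(T_zu)\circ F_K=(M_{\sigma_1}\otimes\dots\otimes M_{\sigma_n})(u\circ F_K),
\end{equation}
where the $i$th factor acts on the $i$th variable. On all other cells put $T_zu=0$.

\begin{lemma}[Partition of unity]\label{lem:pu}
The function $T_zu$ belongs to $W_k(\overline\Omega)$. It vanishes on every face that does not contain $z$, and on every face on which $u$ vanishes. Moreover,
\[
T_z1=\varphi_z,\qquad \|\nabla T_zu\|\preceq\tn{u}_z .
\]
If $u\in V_{h,k}$, then $T_zu\in V_z$ and $\sum_zT_zu=u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:1d}(a) and \eqref{eq:lower}, the tensor product in \eqref{eq:T} maps $\cS_k$ to itself.

Let $E$ be a face of a cell $K\subset\Omega^z$. If $z\notin E$, then some coordinate $x_i$ equals $-\sigma_i$ on $E$, and $T_zu$ vanishes there by (b). If $z\in E$, then $E$ is given by fixing some of the coordinates at $x_i=\sigma_i$. By (b), the trace of $T_zu$ on $E$ is then the product of the remaining factors applied to $u|_E$. By (c), this trace is unaffected by sign changes and permutations of the coordinates on $E$, so it is the same from every cell containing $E$. This proves continuity and both vanishing statements.

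The identities $T_z1=\varphi_z$ and $\sum_zT_zu=u$ follow from (a), the second by expanding $(M_++M_-)^{\otimes n}$ on each cell. Since $\partial_i$ commutes with the factors acting on the other variables, (d) and Fubini's theorem give
\[
\|\partial_i(M_{\sigma_1}\otimes\dots\otimes M_{\sigma_n})p\|_{\hat K}\le2^{n-1}\big(\|\partial_ip\|_{\hat K}+\|p\|_{\hat K}\big).
\]
Scaling and \eqref{eq:norm} give the bound on $\nabla T_zu$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $h=\min_Kh_K$. Then $A\le2^nB$ and
\begin{equation}\label{eq:onebound}
(Bu,u)\preceq\|\nabla u\|^2+h^{-2}\|u\|^2\qquad\text{for all }u\in V_{h,k}.
\end{equation}
Consequently $h^2B\le cA$, where $c$ depends only on $\gamma$, $\Omega$ and $\Gamma_D$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:as} with $N=2^n$ and the splitting $u=\sum_zT_zu$. The last claim follows from Friedrichs' inequality on $\Omega$.
\end{proof}

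\subsection{Adding the lowest-order space}\label{sec:two}

Let $V_0=V_{h,1}$, the span of the $\varphi_z$ with $z\notin\Gamma_D$. The two-level preconditioner is
\begin{equation}\label{eq:two}
C^{-1}=R_0A_0^{-1}R_0^T+\sum_zR_zA_z^{-1}R_z^T .
\end{equation}

\begin{theorem}\label{thm:two}
The preconditioner \eqref{eq:two} satisfies $C\preceq A\le(2^n+1)\,C$. In particular, the condition number of $C^{-1}A$ is bounded independently of the mesh size and of $k$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:as}. For the lower bound, let $u\in V_{h,k}$. For each vertex $z$ choose a facet containing $z$, taking one in $\Gamma_D$ if $z\in\Gamma_D$. Let $c_z$ be the mean of $u$ over this facet in reference coordinates. Then $c_z=0$ for $z\in\Gamma_D$, and the usual patch Poincar\'e inequality holds:
\begin{equation}\label{eq:poin}
\tn{u-c_z}_z\preceq\|\nabla u\|_{\Omega^z}.
\end{equation}
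Indeed, on $\hat K$ the $L^2$ distance from a function to its mean over any facet is bounded by a constant times the norm of its gradient. The same bound therefore holds for the difference of two facet means. Every cell of $\Omega^z$ is joined to the chosen facet by a bounded chain of cells of $\Omega^z$ sharing facets, and \eqref{eq:poin} follows by scaling.

Put
\[
u_0=\sum_zc_z\varphi_z\in V_0,\qquad u_z=T_z(u-c_z)=T_zu-c_z\varphi_z\in V_z .
\]
By Lemma~\ref{lem:pu}, $u=u_0+\sum_zu_z$, and with \eqref{eq:poin},
\[
\sum_z\|\nabla u_z\|^2\preceq\sum_z\tn{u-c_z}_z^2\preceq\sum_z\|\nabla u\|_{\Omega^z}^2=2^n\|\nabla u\|^2 .
\]
Since $u_0=u-\sum_zu_z$ and at most $2^n$ of the $u_z$ are nonzero on any cell, also $\|\nabla u_0\|\preceq\|\nabla u\|$. Lemma~\ref{lem:as} gives $(Cu,u)\preceq a(u,u)$.
\end{proof}

The space $\cQ_k$ also satisfies \eqref{eq:lower}, so the proofs so far apply to it unchanged.

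\subsection{Omitting patches on the Dirichlet boundary}\label{sec:bdry}

We now restrict the sums in \eqref{eq:one} and \eqref{eq:two} to a set $\cZ$ of vertices. If every omitted patch lies in a retained one, the omitted pieces can simply be reassigned, whatever $\Gamma_D$ is. This covers the interior vertices of a tensor grid on a box with at least two cells in each direction. At a re-entrant corner, a piece has to be divided further.

Call $\cZ$ \emph{admissible} if it contains all vertices of the Neumann facets, and at least one vertex of every face not contained in $\partial\Omega$. In particular, it then contains all interior vertices.

\begin{theorem}\label{thm:int}
Theorems~\ref{thm:one} and \ref{thm:two} hold with the sums restricted to any admissible set. In particular, they hold with the interior vertices alone if $\Gamma_D=\partial\Omega$ and every face not contained in $\partial\Omega$ has an interior vertex.
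\end{theorem}

The proof peels off the cells around an omitted vertex one at a time by reflection. Enumerating a patch and reflecting is a familiar device in degree-robust a posteriori analysis \cite{EV,Wes}.

\begin{proof}
Omitting subspaces does not increase $N$ in Lemma~\ref{lem:as}, so we only need to modify the splittings. Let $b\notin\cZ$. Then $b\in\partial\Omega$, and every boundary facet through $b$ lies in $\Gamma_D$. In both splittings the piece at $b$ is $T_bu$, and it was estimated by $\tn{u}_b$. It suffices to write $T_bu$ as a bounded number of terms, each in some $V_z$ with $z\in\cZ\cap\Omega^b$ and each with gradient norm $\preceq\tn{u}_b$. Every $z$ then receives a bounded number of such terms, and the previous estimates persist.

\emph{Ordering the cells.} The link of $b$ has one simplex for each cell of $\Omega^b$, whose sides correspond to the facets of that cell through $b$. As $\overline\Omega$ is a manifold with boundary, the link is a path if $n=2$ and a triangulated disk if $n=3$. The triangles of a disk can be numbered so that every initial segment forms a disk (shellability; see \cite{DK}). We can therefore number the cells $K_1,\dots,K_m$ so that each $K_j$ with $j>1$ shares with the earlier cells either
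\begin{itemize}
\item exactly one facet, which we call $E_j$; or
\item exactly two facets (only if $n=3$), whose common edge $E_j$ is completely surrounded by cells among $K_1,\dots,K_j$.
\end{itemize}
Put $E_1=K_1$. In all cases $b\in E_j\not\subset\partial\Omega$, and only cells among $K_1,\dots,K_j$ contain $E_j$.

\emph{Peeling.} Start with $w=u|_{\Omega^b}$ and take $j=m,\dots,1$. At step $j$, the function $w\in W_k(\Omega^b)$ vanishes on the boundary facets through $b$ and on $K_{j+1},\dots,K_m$. So it vanishes on those facets of $K_j$ that contain $b$ but not $E_j$.

We construct below a continuous piecewise $\cS_k$ extension $w_j$ of $w|_{K_j}$ to the cells containing $E_j$. It vanishes on all their facets that contain $b$ but not $E_j$, and it satisfies $\tn{w_j}_b\preceq\tn{w}_b$. Extended by zero, $w_j$ lies in $W_k(\Omega^b)$ and vanishes on the boundary facets through $b$. We replace $w$ by $w-w_j$ and continue.

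Since $m$ is bounded, we obtain $u=\sum_jw_j$ on $\Omega^b$ with $\tn{w_j}_b\preceq\tn{u}_b$. By Lemma~\ref{lem:pu}, $T_bw_j$ lies in $V_z$ for any vertex $z$ of $E_j$, and one such vertex is in $\cZ$. Thus $T_bu=\sum_jT_bw_j$ is the required splitting.

\emph{The extension.} Parametrize the cells by $[0,1]^n$ with $b$ at the origin, and let $p\in\cS_k$ represent $w|_{K_j}$. By \eqref{eq:norm}, it is enough to bound the polynomials we use by $p$ in $H^1((0,1)^n)$. If $E_j$ is a cell, there is nothing to do. If it is a facet, use the mirror image of $p$ on the other cell.

If $n=3$ and $E_j$ is an edge, take coordinates $(x,y,t)$ on the cells around it. Choose them so that $E_j$ is the $t$-axis and the facet $y=0$ of each cell is the facet $x=0$ of the next. We need a cyclic list of polynomials, starting with $p$ and vanishing at $t=0$, whose traces match on these facets. Write $p^*(x,y,t)=p(y,x,t)$. For an even number of cells, the list $p,p^*,\dots,p,p^*$ works. This completes the proof in two dimensions and for meshes of boxes.

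An odd number of cells requires one more operator. Let
\[
(H_xp)(x,y,t)=\int_0^{1/2}p(sx,y,t)\,(8-24s)\,ds,
\]
and define $H_y$ likewise. The weight has integral $1$ and first moment $0$. So $H_x$ keeps the trace at $x=0$, multiplies each monomial by a scalar, and annihilates those of degree one in $x$. Put $P=H_xH_yp$ and
\[
(Gp)(x,y,t)=(H_yp)(x,y,t)-P(x,y,t)+P(x+y,y,t).
\]
No monomial of $P$ has degree one in $x$ or in $y$. The substitution therefore does not raise the superlinear degree, and $Gp\in\cS_k$. For $0<s\le\frac12$ we have $\|f(s\,\cdot)\|_{(0,2)}\le s^{-1/2}\|f\|_{(0,1)}$. Minkowski's inequality, applied to $p$ and its first derivatives, then bounds $H_yp$ in $H^1((0,1)^3)$ and $P$ in $H^1((0,2)^2\times(0,1))$. Hence $\|Gp\|_{H^1}\preceq\|p\|_{H^1}$. Finally, $Gp$ vanishes at $t=0$, and
\[
(Gp)(s,0,t)=p(s,0,t),\qquad (Gp)(0,s,t)=P(s,s,t).
\]
The last trace is unchanged when $p$ is replaced by $p^*$. So the list $p,\,(Gp)^*,\,G(p^*)$ closes up around three cells, and appending pairs $p,p^*$ handles every larger odd number.
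\end{proof}

\begin{remark}
Neither hypothesis in the second sentence of Theorem~\ref{thm:int} can be dropped. Suppose $\Gamma_D=\partial\Omega$ and a face $E\not\subset\partial\Omega$ has no interior vertex. Then $V_0$ and all interior patch spaces vanish on $E$. For $k\ge2\dim E$, the space $V_{h,k}$ contains the bubble of $E$, so these subspaces do not span.

Next let $b$ be a re-entrant corner formed by three squares, with Neumann conditions on both boundary edges. All interior patch spaces vanish at $b$, so every splitting has $u_0(b)=u(b)$. On a fixed mesh, a lower bound uniform in $k$ would then bound $|u(b)|$ by a multiple of $\|\nabla u\|$ for all $k$. This is impossible, because point values are not bounded on $H^1$ in two dimensions.
\end{remark}

\subsection{Multigrid with patch smoothers}\label{sec:mg}

Let $V^1\subset\dots\subset V^L$ be nested spaces of the form $V_{h,k}$, on meshes with a common $\gamma$ and smallest cell diameters $h_l$. Let $A^l$ and $B^l$ be the operators above on level $l$, with $B^l$ formed from any admissible set of vertices. Let $\Pi^l$ be the $a$-orthogonal projection onto $V^l$. We assume
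\begin{equation}\label{eq:dual}
\|v\|\le c_*h_l\|\nabla v\|\qquad\text{for all }v\in(I-\Pi^{l-1})V^l,\quad 2\le l\le L .
\end{equation}
This is the usual duality estimate for uniform refinement of a quasi-uniform mesh when the problem is $H^2$-regular. An estimate of this kind is also used in \cite{MK}.

\begin{corollary}
Under \eqref{eq:dual}, the V-cycle with an exact solve on $V^1$, smoothers $D^l=2^{-n}(B^l)^{-1}$, and $m\ge1$ pre- and post-smoothing steps contracts the error in the energy norm by a factor at most $\alpha/(\alpha+2m)$. Here $\alpha$ depends only on $n$, $\gamma$ and $c_*$.
\end{corollary}

\begin{proof}
By the standard V-cycle theorem, in the form given in \cite{AFW}, this contraction bound holds if each $D^l$ is symmetric positive definite and satisfies
\[
a\big((I-D^lA^l)v,v\big)\ge0\ \text{ on }V^l,\qquad
\big((D^l)^{-1}v,v\big)\le\alpha\,a(v,v)\ \text{ on }(I-\Pi^{l-1})V^l .
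\]
The first condition is $A^l\le2^nB^l$. The second follows from \eqref{eq:onebound} and \eqref{eq:dual}.
\end{proof}

\section{Conclusions}\label{sec:conc}

On conforming, shape-regular meshes, the degree-independent Schwarz bound for serendipity elements reduces to one observation: the Legendre shift is bounded in $L^2$ and in $H^1$. The resulting operators $T_z$ preserve $\cS_k$ and can replace the hat functions in the classical low-order argument. The two-level bound needs neither quasi-uniformity nor elliptic regularity, and it remains valid for any admissible set of patches. The argument relies on spaces mapped from a reference cube, so it does not address serendipity spaces enriched with rational functions on the physical cell.

\begin{thebibliography}{99}

\bibitem{AA} D.~N. Arnold and G.~Awanou, \emph{The serendipity family of finite elements}, Found. Comput. Math., 11 (2011), pp.~337--344.

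\bibitem{AFW} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Preconditioning in $H(\mathrm{div})$ and applications}, Math. Comp., 66 (1997), pp.~957--984.

\bibitem{DK} G.~Danaraj and V.~Klee, \emph{Which spheres are shellable?}, Ann. Discrete Math., 2 (1978), pp.~33--52.

\bibitem{EV} A.~Ern and M.~Vohral\'ik, \emph{Stable broken $H^1$ and $H(\mathrm{div})$ polynomial extensions for polynomial-degree-robust potential and flux reconstruction in three space dimensions}, Math. Comp., 89 (2020), pp.~551--594.

\bibitem{FW} R.~S. Falk and R.~Winther, \emph{The bubble transform: a new tool for analysis of finite element methods}, Found. Comput. Math., 16 (2016), pp.~297--328.

\bibitem{LZ} S.~Li and W.~Zheng, \emph{Weighted $hp$-uniform decompositions for $H^k$-type tensor-product spaces in arbitrary dimension}, arXiv:2606.05615, 2026.

\bibitem{MK} J.~Marchena-Menendez and R.~C. Kirby, \emph{Additive Schwarz methods for serendipity elements}, arXiv:2104.11842, 2021.

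\bibitem{Pav} L.~F. Pavarino, \emph{Additive Schwarz methods for the $p$-version finite element method}, Numer. Math., 66 (1993/94), pp.~493--515.

\bibitem{SMPZ} J.~Sch\"oberl, J.~M. Melenk, C.~Pechstein, and S.~Zaglmayr, \emph{Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements}, IMA J. Numer. Anal., 28 (2008), pp.~1--24.

\bibitem{Wes} J.~Westerdiep, \emph{On $p$-robust saturation on quadrangulations}, arXiv:1804.09065, 2018.

\bibitem{Xu} J.~Xu, \emph{Iterative methods by space decomposition and subspace correction}, SIAM Rev., 34 (1992), pp.~581--613.

\end{thebibliography}

\end{document}
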